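# Hidden Convexity as a Necessary Condition for Local Optimality in Generic Families of Tame Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational sufficiency guarantees local optimality by making an augmented Lagrangian locally convex-concave. We prove a converse for tame, continuously prox-regular problems, a class that includes all nonlinear semidefinite programs with polynomial data. Add $\frac{\lambda}{2}|x|^2$ to the objective, with $\lambda$ avoiding finitely many values. Then, outside a set of tilts and parameters of codimension at least two, every local minimizer satisfies the strong variational sufficient condition with every multiplier that it has. In a generic one-parameter family that condition therefore characterizes the locally minimizing primal-dual pairs at all parameter values, without a constraint qualification or strict complementarity.

Two further results need no added term. Outside codimension two, every local saddle point of an augmented Lagrangian is of convex-concave type for large penalties. In a generic $k$-parameter family, strong convexity can be elicited at every locally minimizing pair in all but at most $k$ directions. These bounds are sharp. Without prox-regularity, but with the added term, all local minimizers of a tame lower semicontinuous function are still tilt stable outside codimension two. As an application, in a generic time-dependent tame composite problem, the method of multipliers with a fixed penalty and one iteration per time step follows any continuous path of local minimizers along which the basic constraint qualification holds.

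**Keywords:** *variational sufficiency, variational convexity, augmented Lagrangians, necessary conditions, tame optimization, generic properties, parametric optimization, tilt stability, method of multipliers*

## 1 Introduction

The second-order conditions used to justify algorithms ask for more than local optimality. Rockafellar [19] identified what the strong versions of these conditions amount to: around the solution and its multiplier, an augmented Lagrangian is convex-concave, and the problem behaves like a convex one. It is natural to ask how much of local optimality this accounts for. Is hidden convexity a fortunate property of some local minimizers, or does minimality nearly force it? We show that for tame problems minimality nearly forces it, and we determine how large the set of exceptions can be.

Let $\varphi:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc), with $m=0$ allowed, and put $N=n+m$. We study the problems

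$$\text{minimize }\ \varphi(x,u)-v\cdot x\ \text{ with respect to } x, \tag{1.1}$$

indexed by a tilt $v$ and a parameter $u$. Subgradients are meant as in [21]. The elements $(x,u;v,y)$ of $\Lambda=\operatorname{gph}\partial\varphi$ will be called *stationary quadruples*, and $y$ a *multiplier*. A stationary quadruple is *minimizing* if $x$ is a local minimizer in (1.1).

The leading example is generalized nonlinear programming, where

$$\varphi(x,u)=f_0(x)+g(F(x)+u),\qquad f_0,F\in\mathcal C^2,\quad g\text{ closed proper convex}. \tag{1.2}$$

Stationarity is then the Karush-Kuhn-Tucker system $y\in\partial g(F(x)+u)$, $v=\nabla f_0(x)+\nabla F(x)^*y$. The augmented Lagrangian of the problem at $(\bar v,\bar u)$ is

$$l_r(x,y)=\inf_{u}\Big\{\varphi(x,\bar u+u)-y\cdot u+\frac r2|u|^2\Big\}-\bar v\cdot x. \tag{1.3}$$

Any further parameters on which $f_0$ and $F$ depend, such as time, are counted among the components of $u$ in (1.1), provided that $f_0$ and $F$ are jointly $\mathcal C^2$.

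A subdifferentially continuous function $\psi$ is *variationally convex* at $\bar z$ for $\bar p\in\partial\psi(\bar z)$ if, near $\bar z$, it has an lsc convex minorant whose subgradient graph coincides with that of $\psi$ around $(\bar z,\bar p)$, the two functions agreeing at the points involved [17]. Variational *strong* convexity requires a strongly convex minorant. The *variational sufficient condition* [18], [19] holds at $(\bar x,\bar u;\bar v,\bar y)\in\Lambda$ if, for some $r\ge0$,

$$\varphi(x,u)+\frac r2|u-\bar u|^2\ \text{ is variationally convex at }(\bar x,\bar u)\text{ for }(\bar v,\bar y). \tag{1.4}$$

The *strong* variational sufficient condition has variational strong convexity in (1.4). Both imply that the quadruple is minimizing.

For (1.2), the first condition means that $l_r$ is convex-concave around $(\bar x,\bar y)$ for large $r$, and the second adds strong convexity in $x$ [19, Theorems 1 and 2]. The strong condition is the usual strong second-order sufficient condition in nonlinear programming [19] and in nonlinear semidefinite programming [23]. It supports the convergence of multiplier methods [20] and the stability of solutions [2], [10].

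We fix an o-minimal structure on the real field and call the sets and mappings definable in it *tame*. The reader may take this to mean semialgebraic. We use the following standard facts [7].

- Sets described by first-order formulas in tame data are tame, and tame selections exist.
- Tame sets are finite unions of $\mathcal C^1$ manifolds, and tame mappings are $\mathcal C^1$ off a set of lower dimension.
- Dimension adds along fibers, and the frontier $(\operatorname{cl}A)\setminus A$ of a nonempty tame set $A$ has lower dimension than $A$.

A set of negative dimension is empty. *Generic* will mean outside a tame set of lower dimension. Except in Section 4, our assumption is:

$$\varphi\text{ is tame, and is prox-regular and subdifferentially continuous at every point of }\Lambda. \tag{A}$$

We refer to the last two properties together as continuous prox-regularity. They hold automatically for (1.2), by [21, 13.32]. Thus (A) covers polynomial $f_0$ and $F$ combined with polyhedral, second-order, semidefinite or copositive cones, with the usual norms, or with eigenvalue functions.

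It has long been known that sufficient conditions are generically necessary. This was shown by Spingarn and Rockafellar [22] for nonlinear programming, by Bolte, Daniilidis and Lewis [4] for semialgebraic convex programs, and by Drusvyatskiy, Ioffe and Lewis [8] for general semialgebraic problems. The exceptional sets in those results contain hypersurfaces, and a problem that changes with time, or along a homotopy, cannot avoid hypersurfaces. Strict complementarity fails at $t=0$ when $(x-t)^2$ is minimized over $x\ge0$. Uniqueness of multipliers fails at $t=0$ when $x$ is minimized subject to $x\ge t$ and $x\ge-t$. Small perturbations move these events but do not remove them.

For classical nonlinear programming, Kojima and Hirabayashi [12] and Jongen, Jonker and Twilt [11] classified the events that occur in generic one-parameter families. The necessity of the strong second-order condition in such families can be read off from their work. It relies on finite lists of active constraints, however, and on perturbing all the problem functions. For linear semidefinite programs, possible behaviors of solution paths are catalogued in [1].

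Our main result, Theorem 2 in Section 3, is that under (A) hidden convexity survives on these hypersurfaces. With

$$\varphi^\lambda(x,u)=\varphi(x,u)+\frac\lambda2|x|^2, \tag{1.5}$$

the set of $(\lambda,v,u)$ admitting a minimizing quadruple that violates strong variational sufficiency has codimension at least two. Generic paths therefore miss it entirely. Theorem 3 dispenses with $\lambda$ and shows that, outside codimension two, the mere existence of a local saddle point forces variational sufficiency. Both rest on Section 2, where Theorem 1 treats every codimension: in a generic $k$-parameter family, at most $k$ directions resist the elicitation of convexity, however large $n$ and $m$ are.

Section 4 drops prox-regularity and multipliers, obtaining tilt stability instead, and shows that the bounds are sharp. Section 5 draws an algorithmic consequence.

The codimension-two phenomenon has a classical relative in the corresponding bound on optimal focal points for distance functions from smooth submanifolds [14]. There, time plays the role of $\lambda$.

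## 2 Convexity in all but $k$ directions

Assume (A), and write $z=(x,u)$, $p=(v,y)$ and $\pi(z,p)=(v,u)$.

For continuously prox-regular functions, variational convexity is equivalent to local monotonicity of the subgradient mapping, and variational strong convexity to local strong monotonicity [17, Theorems 1 and 2]. Strong variational sufficiency at a point of $\Lambda$ therefore says that, for some $r\ge0$ and $\alpha>0$, the difference of any two nearby points of $\Lambda$ satisfies

$$\Delta v\cdot\Delta x+\Delta y\cdot\Delta u+r|\Delta u|^2\ge\alpha|\Delta z|^2. \tag{2.1}$$

Variational sufficiency is the case $\alpha=0$. In particular, the sets where these conditions hold are tame.

We need local coordinates on $\Lambda$. By prox-regularity, $\varphi+\frac\kappa2|\cdot|^2$ is variationally convex at a given point for large $\kappa$; see [21, 13.36]. Let $\hat\psi$ be the associated convex function. Fix $\rho>\kappa>0$ and set $w=z+p/\rho$. Locally, $z$ is recovered from $w$ by solving $\rho w\in\partial\hat\psi(z)+(\rho-\kappa)z$. Hence a neighborhood of the point in $\Lambda$ is parameterized over an open ball $W\subset\mathbb R^N$ by

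$$(z,p)=\big(P(w),\ \rho(w-P(w))\big), \tag{2.2}$$

where $P$ is the Lipschitz continuous gradient of a convex function. The mapping $P$ is tame, because its graph is a linear image of a piece of $\Lambda$. We call (2.2) a *chart*, and we identify each $w\in W$ with its point of $\Lambda$.

The subgradient inequalities for $\hat\psi$ give $\varphi(z')-\varphi(z)-p\cdot(z'-z)=O(|w'-w|^2)$ within a chart. So along any $\mathcal C^1$ curve in $\Lambda$ on which $u=\bar u$, we have for any $\bar v$

$$\frac{d}{ds}\big[\varphi(x(s),\bar u)-\bar v\cdot x(s)\big]=(v(s)-\bar v)\cdot x'(s). \tag{2.3}$$

Call a point *smooth* if $\Lambda$ is a $\mathcal C^1$ manifold around it. In any chart this means that $P$ is $\mathcal C^1$ around it. The other points form a tame set of dimension less than $N$. At a smooth point, $M=\nabla P(w)$ is symmetric and positive-semidefinite, and the tangent vectors to $\Lambda$ are

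$$(\dot z,\dot p)=\big(M\omega,\ \rho(I-M)\omega\big),\qquad\omega\in\mathbb R^N. \tag{2.4}$$

Let $\mathcal M(\bar w)$ be the compact set of limits of $\nabla P(w)$ as smooth points $w$ approach $\bar w$. For any positive-semidefinite $M$, define

$$Q_M(d)=\rho\sup_\omega\{2\omega\cdot d-\omega\cdot M\omega\}-\rho|d|^2,\qquad h_M(\xi)=Q_M(\xi,0). \tag{2.5}$$

Then $Q_M(d)$ is jointly lsc in $(M,d)$, it satisfies $Q_M(d)\ge-\rho|d|^2$, and $Q_M(\dot z)=\dot z\cdot\dot p$ in (2.4). The functions $\frac12Q_M$ are generalized quadratic forms of the kind collected in the quadratic bundles of [19].

Let $R=R(M)$ be the Schur complement of the block $M_{uu}$, that is, the positive-semidefinite $n\times n$ matrix with

$$a\cdot Ra=\min_\eta\ (a,\eta)\cdot M(a,\eta).$$

The minimizing $\eta$ are those for which the $u$-block of $M(a,\eta)$ vanishes, and then $M(a,\eta)=(Ra,0)$. Hence the vectors (2.4) with $\dot u=0$ have as their components $(\dot x,\dot v)$ exactly the pairs

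$$(\xi,\zeta)=\big(Ra,\ \rho(I-R)a\big),\qquad a\in\mathbb R^n. \tag{2.6}$$

We call these the *variations* of $M$. Note that $a=\xi+\zeta/\rho$.

From (2.5), $h_M(b)=\rho(b\cdot R^\dagger b-|b|^2)$ for $b$ in the range of $R$, and $h_M(b)=\infty$ otherwise. Thus $h_M$ is positive away from the origin if and only if $R\prec I$. Moreover, for every variation $(\xi,\zeta)$,

$$h_M(b+\tau\xi)=h_M(b)+2\tau\,\zeta\cdot b+\tau^2\,\zeta\cdot\xi\qquad\text{for all }b\text{ and }\tau. \tag{2.7}$$

**Definition** (convexity defect)**.** *The convexity defect of $(\bar z,\bar p)\in\Lambda$ is the least codimension of a subspace $C\subset\mathbb R^n$ such that, for some $r\ge0$, the function*

$$\varphi(x,u)+\frac r2|u-\bar u|^2+\frac r2\operatorname{dist}^2(x-\bar x,C) \tag{2.8}$$

*is variationally strongly convex at $\bar z$ for $\bar p$.*

The defect is at most $n$, and it is zero exactly under strong variational sufficiency. Suppose it is $k$ in the case of (1.2). Then [19, Theorem 2], applied with the last term of (2.8) added to $f_0$, shows that for large $r$ and $y$ near $\bar y$, the function $l_r(\cdot,y)$ is strongly convex near $\bar x$ along all translates of a subspace of codimension $k$.

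The next lemma adapts the bundle criteria of [19, Theorem 5] and [9].

**Lemma 1** (tests on tangent spaces)**.** *Let $\bar w=(\bar z,\bar p)$ be a point in a chart.*

(a) *Let $A$ be a symmetric matrix. If $\dot z\cdot\dot p+\dot z\cdot A\dot z\ge0$ for all tangent vectors at all smooth points near $\bar w$, then $\varphi+\frac12(z-\bar z)\cdot A(z-\bar z)$ is variationally convex at $\bar z$ for $\bar p$.*

(b) *If $h_M>0$ on $C\setminus\{0\}$ for every $M\in\mathcal M(\bar w)$, then (2.8) is variationally strongly convex at $\bar z$ for $\bar p$ when $r$ is large.*

**Proof.** (a) The modified function also satisfies (A), and its subgradient graph is an affine image of $\Lambda$. By passing to a chart for that function, we may assume $A=0$. The hypothesis and (2.4) then give $0\preceq\nabla P\preceq I$ almost everywhere on a ball around $\bar w$.

For almost every pair of points in that ball, integration along the segment between them gives $\Delta z=\bar M\Delta w$ with $0\preceq\bar M\preceq I$. Hence $\Delta z\cdot\Delta p=\rho\,\Delta w\cdot\bar M(I-\bar M)\Delta w\ge0$. By continuity this holds for all pairs, which is local monotonicity.

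(b) Suppose not. By (a), there are smooth points $w_j\to\bar w$, with $M_j=\nabla P(w_j)$, and unit vectors $d_j$ such that

$$Q_{M_j}(d_j)+j\operatorname{dist}^2(d_j,\,C\times\{0\})<1/j.$$

Since $Q_{M_j}(d_j)\ge-\rho$, a subsequence has $d_j\to(\xi,0)$ for a unit vector $\xi\in C$, along with $M_j\to M\in\mathcal M(\bar w)$. Lower semicontinuity gives $h_M(\xi)\le0$, a contradiction. □

Minimality alone says little about $\mathcal M(\bar w)$, which is built from nearby stationary points that need not be minimizers. The situation changes when $\bar w$ lies on a whole manifold of minimizing quadruples, because all the matrices in $\mathcal M(\bar w)$ must then agree along that manifold.

**Lemma 2** (manifolds of minimizers)**.** *Let $B\subset\Lambda$ be tame with $\dim\pi(B)\ge N-k$, where $0\le k\le n$. Then some chart contains a tame $\mathcal C^1$ manifold $S\subset B$ of dimension $N-k$ which $\pi$ maps diffeomorphically onto a $\mathcal C^1$ manifold $\Sigma$.*

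*If $B$ consists of minimizing quadruples, $S$ can be chosen to have the following property at each $\bar w\in S$. The subspace*

$$V=\{\zeta\in\mathbb R^n\mid(\zeta,0)\text{ is tangent to }\Sigma\text{ at }\pi(\bar w)\}$$

*has dimension at least $n-k$, and there is a linear mapping $T:V\to\mathbb R^n$ such that, for all $\zeta\in V$,*

$$\zeta\cdot T\zeta\ge0,\quad\text{and }(T\zeta,\zeta)\text{ is a variation of every }M\in\mathcal M(\bar w). \tag{2.9}$$

**Proof.** Choose a tame $\mathcal C^1$ manifold $\Sigma\subset\pi(B)$ of dimension $N-k$ and a tame section of $\pi$ over it with values in $B$. After shrinking $\Sigma$, the section is $\mathcal C^1$ and takes its values in one chart. It is an embedding in the coordinate $w$, because $\pi$ is a Lipschitz continuous left inverse. Let $S$ be its image. We may shrink further so that $u$ has constant rank on $S$.

We now use the projection formula of [5, Corollary 9]: a tame lsc function has a finite tame stratification such that, at every point, each Clarke subgradient projects onto the gradient of the function along the stratum. Apply it to each component of $P$. Some relatively open piece of $S$ lies in a single stratum for each component, and we replace $S$ by that piece. The rows of any $M\in\mathcal M(\bar w)$ are Clarke subgradients of the components, so

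$$M\omega=D(P|_S)(\bar w)\,\omega\qquad\text{for all }\omega\text{ tangent to }S\text{ at }\bar w\text{ and all }M\in\mathcal M(\bar w). \tag{2.10}$$

By constancy of rank, $\Sigma\cap\{u=\bar u\}$ is a manifold with tangent space $V\times\{0\}$, and $\dim V\ge N-k-m=n-k$. Each $\zeta\in V$ is therefore $v'(0)$ for a $\mathcal C^1$ curve in $S$ through $\bar w$ on which $u=\bar u$. Put $T\zeta=x'(0)$, which is linear in $\zeta$. By (2.10), the pair $(T\zeta,\zeta)$ is a variation of every $M\in\mathcal M(\bar w)$.

By (2.3), the objective at $(\bar v,\bar u)$ changes along this curve by $\frac12s^2\,\zeta\cdot T\zeta+o(s^2)$. Local minimality of $\bar x$ gives $\zeta\cdot T\zeta\ge0$. □

**Theorem 1** (bound on the convexity defect)**.** *Assume (A), and let $0\le k<n$. The set of $(v,u)$ admitting a minimizing quadruple with convexity defect greater than $k$ has codimension at least $k+1$.*

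*Consequently, if $u=(u',\theta)$ with $\theta\in\mathbb R^k$, then for generic $(v,u')$ every minimizing quadruple, for every $\theta$, has defect at most $k$.*

**Proof.** The set $B$ of minimizing quadruples with defect greater than $k$ is tame. Suppose that $\dim\pi(B)\ge N-k$, and take $\bar w$, $V$ and $T$ from Lemma 2. For $\zeta\in V$ and $M\in\mathcal M(\bar w)$, (2.7) and (2.9) give

$$h_M(\zeta+\rho T\zeta)=h_M(\zeta)+2\rho|\zeta|^2+\rho^2\zeta\cdot T\zeta\ \ge\ \rho|\zeta|^2.$$

Thus $I+\rho T$ is injective on $V$, and every $h_M$ is positive away from the origin on the subspace

$$C=(I+\rho T)V. \tag{2.11}$$

This subspace has codimension at most $k$. By Lemma 1(b) the defect of $\bar w$ is at most $k$, contradicting $\bar w\in B$.

For the last assertion, a set of dimension less than $N-k$ projects to a lower-dimensional subset of the space $\mathbb R^{N-k}$ of pairs $(v,u')$. □

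The case $k=0$ is the familiar kind of generic statement, as in [8]. For $k=1$, one direction is still uncontrolled. The next section recovers it.

## 3 Necessity of variational sufficiency

Along a hypersurface of minimizers, only the transverse direction can carry negative curvature. We show that if it did, even in a form that vanishes at the hypersurface, the stationary points on that side would supply a curve of descent.

**Lemma 3** (crossing a hypersurface of minimizers)**.** *Let $B\subset\Lambda$ be a tame set of minimizing quadruples with $\dim\pi(B)\ge N-1$. Then $B$ has a point $\bar w$, in some chart, at which one of the following holds:*

(a) *the strong variational sufficient condition is satisfied;*

(b) *$R(\nabla P(w))\preceq I$ at all smooth points $w$ near $\bar w$, and $R(\cdot)$ is continuous at every $M\in\mathcal M(\bar w)$.*

**Proof.** Take $S$ and $\Sigma$ from Lemma 2 with $k=1$.

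*Step 1: the two sides of $S$.* Let $Z$ consist of the nonsmooth points of $W$ together with the boundary of the set of smooth points where $R(\nabla P)\preceq I$. Then $\dim Z\le N-1$, so the frontier of $Z\setminus S$ has dimension at most $N-2$. Some point of $S$ therefore has a neighborhood in which $Z\subset S$. Take this neighborhood to be tame and divided by $S$ into two connected sides $W_+$ and $W_-$. On each side $P$ is $\mathcal C^1$, and the inequality $R(\nabla P)\preceq I$ holds either everywhere or nowhere.

The graph of $\nabla P$ over $W_+$ has a frontier of dimension at most $N-1$. Hence $\nabla P$ has finitely many cluster values from $W_+$ at each point of $S$ outside a set of dimension at most $N-2$. These cluster sets are connected, since $\nabla P$ is bounded and continuous and $W_+$ is locally connected at $S$. So they are singletons. The same applies to $W_-$.

After shrinking again, $\nabla P$ thus extends continuously to $S$ from each side, and the restriction of $P$ to each closed side has a $\mathcal C^1$ extension across $S$. Fix $\bar w\in S$. Then $\mathcal M(\bar w)=\{M_+,M_-\}$, where $M_\pm$ are the one-sided limits. Let $V$, $T$ and $C$ be as in Lemma 2 and (2.11). If $V=\mathbb R^n$, the proof of Theorem 1 gives (a). Assume from now on that $\dim V=n-1$.

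*Step 2: a transverse arc.* Since $\dim V=n-1$, the mapping $u$ has rank $m$ on $S$. By (2.10), the $u$-block of $M_\pm\omega$ ranges over all of $\mathbb R^m$. For a positive-semidefinite matrix this forces $(M_\pm)_{uu}\succ0$. Therefore $R(M)=M_{xx}-M_{xu}M_{uu}^{-1}M_{ux}$ is continuous near $M_\pm$. It remains to prove $R(\nabla P)\preceq I$ on $W_+$ and $W_-$, because smooth points of $S$ near $\bar w$ then inherit the inequality. We treat $W_+$.

Let $e$ be a unit vector orthogonal to the hyperplane $C$. We have $e\notin V$, since otherwise $0=e\cdot(e+\rho Te)\ge1$. The line $\{(\bar v+\tau e,\bar u)\mid\tau\in\mathbb R\}$ is therefore transverse to $\Sigma$.

The requirement that $\pi(w)$ lie on this line is a system of $N-1$ equations whose derivative is nonsingular on the tangent space to $S$. Apply the implicit function theorem to the $\mathcal C^1$ extension from $W_+$. It yields a $\mathcal C^1$ arc $w(s)$, for small $s\ge0$, with $w(0)=\bar w$, $w'(0)\ne0$, $w(s)\in W_+$ for $s>0$, and

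$$u(s)=\bar u,\qquad v(s)=\bar v+\tau(s)e,\qquad\tau(0)=0.$$

Let $a(s)$ be the $x$-block of $w'(s)$. Put $R_s=R(\nabla P(w(s)))$ for $s>0$ and $R_0=R(M_+)$. By (2.6),

$$x'(s)=R_sa(s),\qquad\tau'(s)e=\rho(I-R_s)a(s). \tag{3.1}$$

Here $a(0)\ne0$, for otherwise $u'(0)=0$ and $(M_+)_{uu}\succ0$ would force $w'(0)=0$.

*Step 3: descent.* For $c=\zeta+\rho T\zeta\in C$, (2.6) and (2.9) give $(I-R_0)c=\zeta$. Hence $c\cdot(I-R_0)c\ge|\zeta|^2$. So $I-R_s$ is positive-definite on $C$ for $s=0$, and by continuity for small $s$.

By (3.1), $a(s)$ is orthogonal to $C$ with respect to the form $I-R_s$. In particular $a(0)\notin C$. Reversing the signs of $e$ and $\tau$ if necessary, we have $e\cdot a(s)>0$ for small $s$, and $\mathbb R^n=C\oplus\mathbb Ra(s)$.

Suppose that $R(\nabla P)\preceq I$ fails on $W_+$, and hence at every $w(s)$ with $s>0$. The orthogonal decomposition then forces

$$0>\rho\,a(s)\cdot(I-R_s)a(s)=\tau'(s)\,e\cdot a(s).$$

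Thus $\tau'(s)<0$ and $\tau(s)<0$ for small $s>0$. From (3.1) we also get $e\cdot x'(s)=e\cdot a(s)-\tau'(s)/\rho>0$. Now (2.3) shows that

$$\frac d{ds}\big[\varphi(x(s),\bar u)-\bar v\cdot x(s)\big]=\tau(s)\,e\cdot x'(s)<0.$$

This contradicts the local minimality of $\bar x$. □

Alternative (b) gives only a nonstrict inequality, but it gives it on a full neighborhood. When $\lambda$ is one of the parameters, that neighborhood contains smaller values of $\lambda$, and this makes the inequality strict.

**Theorem 2** (necessity of strong variational sufficiency)**.** *Assume (A). Let $E$ be the set of $(\lambda,v,u)\in\mathbb R\times\mathbb R^N$ for which $\varphi^\lambda$ has a minimizing quadruple $(x,u;v,y)$ that violates the strong variational sufficient condition. Then $E$ has codimension at least two. Consequently:*

(a) *For all but finitely many $\lambda$, the set of $(v,u)$ with $(\lambda,v,u)\in E$ has codimension at least two.*

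(b) *If $u=(u',t)$ with $t\in\mathbb R$, then for generic $(\lambda,v,u')$ the following holds for every $t$: a stationary quadruple for $\varphi^\lambda$ is minimizing if and only if it satisfies the strong variational sufficient condition.*

**Proof.** Regard $\hat\varphi(x,u,\lambda)=\varphi^\lambda(x,u)$ as a function of $x$ with the parameter $(u,\lambda)$. It satisfies (A), and its subgradient graph $\hat\Lambda$ is the image of $\Lambda\times\mathbb R$ under the smooth embedding

$$\Theta\big((x,u;v,y),\lambda\big)=\big(x,u,\lambda;\ v+\lambda x,\ y,\ \tfrac12|x|^2\big).$$

Restricting (2.1) to pairs with equal $\lambda$ shows that strong variational sufficiency for $\hat\varphi$ implies it for $\varphi^\lambda$. It is enough, then, to bound the projection to $(\lambda,v,u)$ of the set $B$ of minimizing quadruples at which the condition fails for $\hat\varphi$.

Suppose this projection has dimension at least $N$. Lemma 3, applied to $\hat\varphi$, provides a point $\bar w=\Theta(\bar q,\bar\lambda)\in B$ at which alternative (b) holds. By (2.6), all variations at smooth points of $\hat\Lambda$ near $\bar w$ have nonnegative inner product. Choose a neighborhood $O$ of $\bar q$ in $\Lambda$ and $\varepsilon>0$ such that this covers the smooth points $\Theta(q,\lambda)$ with $q\in O$ and $|\lambda-\bar\lambda|\le2\varepsilon$.

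The point $\Theta(q,\lambda)$ is smooth exactly when $q$ is. Its variations are then the pairs $(\xi,\zeta+\lambda\xi)$, where $(\xi,\zeta)$ is a variation at $q$. Using the inequality at $\Theta(q,\lambda-\varepsilon)$, we get

$$\xi\cdot(\zeta+\lambda\xi)\ge\varepsilon|\xi|^2\qquad\text{for smooth }q\in O\text{ and }|\lambda-\bar\lambda|\le\varepsilon.$$

In the chart on $\hat\Lambda$, this says by (2.6) that every eigenvalue $\mu$ of $R(\nabla P(w))$ satisfies $\rho\mu(1-\mu)\ge\varepsilon\mu^2$. Hence

$$R(\nabla P(w))\preceq\frac{\rho}{\rho+\varepsilon}I\qquad\text{at all smooth }w\text{ near }\bar w.$$

The continuity of $R$ in Lemma 3(b) gives $R(M)\prec I$ for every $M\in\mathcal M(\bar w)$. Lemma 1(b), with $C=\mathbb R^n$, yields strong variational sufficiency at $\bar w$. This contradicts $\bar w\in B$, so $\dim E\le N-1$.

Only finitely many values of $\lambda$ can then have a slice of dimension $N-1$ or more, which proves (a). Projecting $E$ along $t$ gives a set of dimension at most $N-1$ in $\mathbb R^N$, which proves (b). □

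For generalized nonlinear programming with tame data depending on time, Theorem 2(b) says the following. After one generic perturbation, fixed for all time, every local minimizer has, at every instant and for each of its multipliers, an augmented Lagrangian that is locally strongly convex in $x$ and concave in $y$. This includes the instants when active sets or matrix ranks change, and those when the multiplier is not unique.

Without $\lambda$ there is a corresponding result for the nonstrong condition. Say that $(\bar z,\bar p)\in\Lambda$ has the *saddle property* if, for some $r\ge0$,

$$\bar z\text{ is a local minimizer of }\ \varphi(z)-\bar p\cdot z+\frac r2|u-\bar u|^2. \tag{3.2}$$

Variational sufficiency implies this. In the case of (1.2), it also holds whenever $(\bar x,\bar y)$ is a local saddle point of some $l_r$ with $r>0$. Indeed, the infimum in (1.3) at $(\bar x,\bar y)$ is then attained at $u=0$; see [19, (1.16)].

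**Theorem 3** (local saddle points are of convex-concave type)**.** *Assume (A). For $(v,u)$ outside a set of codimension at least two, every stationary quadruple with the saddle property satisfies the variational sufficient condition.*

*In particular, a tame continuously prox-regular function is variationally convex at every local minimizer of every tilt of it, apart from a set of tilts of codimension at least two.*

**Proof.** We prove the second statement first. It is the case $m=0$, where $R(M)=M$. If it failed, Lemma 3 would apply to the set of offending minimizers. Alternative (a) is impossible there. Alternative (b) gives $0\preceq\nabla P\preceq I$ at the smooth points near $\bar w$, and hence variational convexity by Lemma 1(a). This is again a contradiction.

For general $m$, let $B$ be the tame set of quadruples that have the saddle property but violate variational sufficiency. Suppose that $\dim\pi(B)\ge N-1$, and take $S\subset B$ from the first part of Lemma 2. A tame selection of $r$ in (3.2) is locally bounded somewhere on $S$. After shrinking $S$, all sufficiently large $r$ therefore serve at all of its points.

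Since $(v,u)$ is an immersion on $S$, so is $(v,u+y/r)$ near a given point of $S$ when $r$ is large. Fix such an $r$. The vectors $(v,y+ru)$ arising from $S$ then fill a set of dimension $N-1$.

By (3.2), each point of $S$ gives a local minimizer $z$ of $\psi=\varphi+\frac r2|u|^2$ tilted by $(v,y+ru)$. By the case already proved, applied to $\psi$ on $\mathbb R^N$, the function $\psi$ is variationally convex at one of these points. That is variational sufficiency at a point of $B$, a contradiction. □

For (1.2), Theorem 1 of [19] says that variational sufficiency produces a local saddle point. Theorem 3 supplies the converse outside codimension two.

## 4 Minimizers without multipliers, and the limits of the results

Theorems 1–3 concern local minimizers that have multipliers, and they use prox-regularity. One consequence of hidden convexity survives without either.

Recall from [15] that $\bar x$ is a *tilt-stable* local minimizer of $f$ if, for some $\delta>0$, the mapping $v\mapsto\operatorname{argmin}_{|x-\bar x|\le\delta}\{f(x)-v\cdot x\}$ is single-valued and Lipschitz continuous near $0$, with value $\bar x$ at $0$. For semialgebraic functions this holds at all local minimizers for generic tilts [8, Corollary 4.3].

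The last step of the next proof parallels the known fact that local uniqueness of nearest points forces their Lipschitz continuity [16]. For the related geometry of medial axes of tame sets, see [3].

**Theorem 4** (tilt stability outside codimension two)**.** *Let $\varphi$ be any proper lsc tame function. For each $u$, the set of $(\lambda,v)$ for which $\varphi^\lambda(x,u)-v\cdot x$ has a finite-valued local minimizer that is not tilt stable has codimension at least two.*

*Hence, if $u=(u',t)$ with $t\in\mathbb R$, then for generic $(\lambda,v,u')$ all finite-valued local minimizers are tilt stable for every $t$.*

**Proof.** Write $f=\varphi(\cdot,u)$, and suppose the set has dimension at least $n$ in $\mathbb R^{n+1}$. It then contains a tame $\mathcal C^1$ hypersurface $\Sigma$ with a continuous tame selection $c\mapsto x(c)$ of offending minimizers.

Select tamely, for each $c$, a radius within which $x(c)$ is minimizing. After shrinking $\Sigma$, this radius is continuous. Shrinking once more, we obtain a single closed ball $X$ that contains every $x(c)$ in its interior and over which every $x(c)$ is minimizing. Define

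$$\beta(\lambda,v)=\max_{x\in X}\Big\{v\cdot x-\frac\lambda2|x|^2-f(x)\Big\}.$$

This is a finite, convex, tame function. Each maximizer $x$ gives the subgradient $(-\frac12|x|^2,x)$.

We may assume that $\beta$ is $\mathcal C^1$ along $\Sigma$. At a point of $\Sigma$, all subgradients then have the same tangential component, so they lie on a line. A line meets the paraboloid $\{(-\frac12|x|^2,x)\}$ at most twice. Hence each $x(c)$ is a strict local minimizer. Repeating the construction with radii of strict minimality, we may assume that $x(c)$ is the only maximizer for every $c\in\Sigma$.

Let $D$ be the set of $(\lambda,v)$ with more than one maximizer. As $\beta$ is not differentiable there, $\dim D\le n$. Since $D$ misses $\Sigma$ and its frontier has dimension at most $n-1$, some $(\bar\lambda,\bar v)\in\Sigma$ lies outside $\operatorname{cl}D$. Thus, for some $\varepsilon>0$, the maximizer $x(\lambda,v)$ is unique when $|\lambda-\bar\lambda|\le\varepsilon$ and $|v-\bar v|\le\varepsilon$. It is continuous there, because $X$ is compact and $f$ is lsc.

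Choose $\tau\in(0,\varepsilon]$ with $\tau\max_X|x|\le\varepsilon/2$, and let $|v-\bar v|\le\varepsilon/2$. The continuous mapping $v'\mapsto v-\tau x(\bar\lambda-\tau,v')$ takes the ball $|v'-\bar v|\le\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $v'$. Put $x_v=x(\bar\lambda-\tau,v')$, so that $v=v'+\tau x_v$.

Adding $\frac\tau2|x-x_v|^2$ to the inequality that expresses the optimality of $x_v$ gives

$$f(x)+\frac{\bar\lambda}2|x|^2-v\cdot x\ \ge\ f(x_v)+\frac{\bar\lambda}2|x_v|^2-v\cdot x_v+\frac\tau2|x-x_v|^2\qquad\text{for }x\in X.$$

So $x_v=x(\bar\lambda,v)$. Adding two such inequalities gives $|x_{v_1}-x_{v_2}|\le\tau^{-1}|v_1-v_2|$. Therefore $x(\bar\lambda,\bar v)$ is tilt stable, a contradiction.

The last assertion follows by adding dimensions over $u$ and projecting along $t$. □

**Question 1.** *Can the codimension bounds in Theorems 1–4 be raised?* **Answer.** *No.*

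**Detail.** Let $n=2$, $m=0$ and $\varphi(x)=x_1x_2+\delta_{\mathbb R^2_+}(x)$, and take any $\lambda\in(0,1)$. For $v=0$, the origin is the unique global minimizer of $\varphi^\lambda$. The Hessian is indefinite at interior points of the quadrant, where the gradient can be arbitrarily small, so variational convexity fails. The tilt $v=(\varepsilon,\varepsilon)$ has the two minimizers $(\varepsilon/\lambda,0)$ and $(0,\varepsilon/\lambda)$, so tilt stability fails as well. Thus codimension two is attained in Theorems 2–4.

For Theorem 1, the function $x^4$ has defect one at $v=0$, a set of codimension one. For $n\ge2$, a defect equal to $n$ can occur in codimension $n$ for a whole interval of values of $\lambda$, as we now show.

Take finitely many pairwise nonparallel unit vectors $b_j\in\mathbb R^n$ such that every unit vector $e$ has $(b_j\cdot e)^2\ge\frac34$ for some $j$. Applying this to a vector orthogonal to $e$ shows that also $(b_j\cdot e)^2\le\frac14$ for some $j$. Let

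$$\varphi(x)=\tfrac12\max_j(b_j\cdot x)^2,\qquad-\tfrac34<\lambda<-\tfrac14.$$

The origin strictly minimizes $\varphi^\lambda$. Near any point $sb_j$ with $s>0$, the Hessian of $\varphi^\lambda$ is $b_jb_j^*+\lambda I$. Every direction $e$ therefore has negative curvature at points arbitrarily near the origin. No nonzero subspace $C$ can serve in (2.8), so the defect is $n$. □

**Question 2.** *Can $\lambda$ be omitted from Theorem 2, if only the nonstrong condition is wanted?* **Answer.** *No.*

**Detail.** Let $\varphi(x,u)=x^4+xu$. On the line $v=u$, the point $x=0$ is the global minimizer. But the Hessian of $\varphi+\frac r2u^2$ at $x=0$ has determinant $-1$ for every $r$. Variational sufficiency thus fails in codimension one, and so does the saddle property assumed in Theorem 3. □

**Question 3.** *Can tameness be omitted if $\varphi$ is convex?* **Answer.** *No.*

**Detail.** Let $H\subset\mathbb R$ be a measurable set such that both $H$ and its complement have positive measure in every interval. Let $\varphi$ be the convex $\mathcal C^{1,1}$ function on $\mathbb R$ whose second derivative is the characteristic function of $H$, and take $\lambda\in(-1,0)$.

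At each density point $x$ of $H$, we have $(\varphi^\lambda)''(x)=1+\lambda>0$. So $x$ is a strict local minimizer for the tilt $v=(\varphi^\lambda)'(x)$. By the area formula, these tilts form a set of positive measure. Yet $(\varphi^\lambda)'$ is nondecreasing on no interval, so $\varphi^\lambda$ is nowhere variationally convex. □

## 5 Following a path by the method of multipliers

Standard results on tracking a moving solution assume strong regularity along the entire path [6], [24]. The second example in Section 1 shows that this assumption cannot be secured by perturbation. The method of [13] allows jumps of the multipliers in classical nonlinear programming, but it assumes a strong second-order condition. Theorem 2 lets us derive what is needed from minimality itself.

Let $f_0$ and $F$ be tame and $\mathcal C^2$ on $\mathbb R^n\times\mathbb R$, and let $g$ be a tame closed proper convex function. Consider the problems

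$$\text{minimize }\ f_0(x,t)+\frac\lambda2|x|^2-v\cdot x+g(F(x,t)+u), \tag{5.1}$$

and denote their augmented Lagrangians by $l_r(x,y,t)$. The basic constraint qualification at $x$ is

$$y\in N_{\operatorname{dom}g}(F(x,t)+u),\quad\nabla_xF(x,t)^*y=0\quad\Longrightarrow\quad y=0. \tag{5.2}$$

Given times $a=t_0<t_1<\dots<t_K=b$, we take one step of the method of multipliers at each time:

$$x_{k+1}=\operatorname*{argmin}_{|x-x_k|\le\delta}l_r(x,y_k,t_{k+1}),\qquad y_{k+1}=y_k+r\nabla_yl_r(x_{k+1},y_k,t_{k+1}). \tag{5.3}$$

**Theorem 5** (tracking without second-order assumptions)**.** *For generic $(\lambda,v,u)$ the following holds. Let $x(t)$, $a\le t\le b$, be any continuous path of local minimizers of (5.1) satisfying (5.2). Start (5.3) from $x_0=x(a)$ and any multiplier $y_0$ for it.*

*Then for every sufficiently large $r$ there is $\delta>0$ such that all the subproblems in (5.3) are strongly convex once $\max_k(t_{k+1}-t_k)$ is small enough. Moreover,*

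$$\max_k|x_k-x(t_k)|\to0\quad\text{as}\quad\max_k(t_{k+1}-t_k)\to0.$$

**Proof.** Take $(\lambda,v,u)$ as in Theorem 2(b) and absorb it into $f_0$ and $F$. This frees $v$ and $u$ to denote perturbations again. By (5.2), the multiplier set $Y(t)$ of $x(t)$ is nonempty, convex and compact, and the graph $G=\{(y,t)\mid y\in Y(t)\}$ is compact.

Strong variational sufficiency holds at every point of $G$, with $t$ counted as a parameter. By compactness, (2.1) holds with common constants $\bar r$ and $\alpha$, on neighborhoods of a common size, for pairs of quadruples having the same $t$. Fix $r>2\bar r$.

*The iteration mapping.* For any $(x,y,t)$, put $v=\nabla_xl_r(x,y,t)$ and $u=-\nabla_yl_r(x,y,t)$. The quadruple $(x,u;v,y-ru)$ is stationary at time $t$ [19, (1.15)]. It depends continuously on $(x,y,t)$, and it equals $(x(t),0;0,y)$ when $x=x(t)$ and $y\in Y(t)$. Substituting in (2.1), we find $\delta>0$ such that

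$$\Delta v\cdot\Delta x+\Delta y\cdot\Delta u\ \ge\ (r-\bar r)|\Delta u|^2+\alpha|\Delta x|^2 \tag{5.4}$$

for any two triples with the same $t$ that lie, in each block, within $2\delta$ of $(x(t^*),y^*,t^*)$ for one point $(y^*,t^*)\in G$.

Taking $\Delta y=0$ shows that $l_r(\cdot,y,t)$ is strongly convex on the $2\delta$-ball around $x(t^*)$. Hence, for $(y,t)$ in a sufficiently small neighborhood $\mathcal N$ of $G$, it has a unique stationary point $X(y,t)$ within $\delta$ of $x(t)$. The mapping $X$ is continuous and equals $x(t)$ on $G$. We shrink $\mathcal N$ so that $|X(y,t)-x(t)|\le\delta/4$, and so that $t^*$ can be chosen with $|x(t)-x(t^*)|\le\delta/4$.

Suppose $(y_k,t_{k+1})\in\mathcal N$ and $|x_k-x(t_{k+1})|\le\delta/2$. Then the subproblem in (5.3) is strongly convex, and its solution is $X(y_k,t_{k+1})$. The multiplier update is $y_{k+1}=\mathcal T_{t_{k+1}}(y_k)$, where $\mathcal T_t(y)=y-ru_t(y)$ and $u_t(y)=-\nabla_yl_r(X(y,t),y,t)$.

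Taking $\Delta v=0$ in (5.4) shows that $y\mapsto y-2(r-\bar r)u_t(y)$ is locally nonexpansive. It is therefore nonexpansive on every convex set $U$ with $U\times\{t\}\subset\mathcal N$. On such a set,

$$|\mathcal T_t(y)-\mathcal T_t(y')|^2\le|y-y'|^2-r(r-2\bar r)|u_t(y)-u_t(y')|^2. \tag{5.5}$$

If $U\supset Y(t)$, the fixed points of $\mathcal T_t$ in $U$ are exactly the points of $Y(t)$. Indeed, they form a convex set containing $Y(t)$, and on that set $X(\cdot,t)$ is locally constant by (5.4), hence equal to $x(t)$.

*Invariant sets.* Fix a small $\varepsilon>0$. For $t^*\in[a,b]$, let $U(t^*)=\{y\mid\operatorname{dist}(y,Y(t^*))\le\varepsilon\}$. By (5.5), $\mathcal T_{t^*}$ maps this compact convex set into its interior. So there is a relatively open interval $I(t^*)$ around $t^*$, of radius at most $\varepsilon$, such that for all $t\in I(t^*)$,

$$U(t^*)\times\{t\}\subset\mathcal N,\qquad\mathcal T_t(U(t^*))\subset U(t^*),\qquad Y(t)\subset\operatorname{int}U(t^*).$$

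For such $t$ and $y\in U(t^*)$, (5.5) shows that $u_t(\mathcal T_t^j(y))\to0$ as $j\to\infty$. It follows that $\operatorname{dist}(\mathcal T_t^j(y),Y(t))$ decreases to $0$. By Dini's theorem, this convergence is uniform in $y\in U(t^*)$.

*Passing from one set to the next.* Choose $a=s_0<\dots<s_J=b$ so that each interval $[s_{i-1},s_i]$ lies in some $I(t_i^*)$, and write $U_i=U(t_i^*)$. For $0<i<J$ we have $Y(s_i)\subset\operatorname{int}U_{i+1}$. Hence some power $\mathcal T_{s_i}^L$ maps $U_i$ into a compact subset of $\operatorname{int}U_{i+1}$. By uniform continuity, every composition of $L$ mappings $\mathcal T_t$ with times close enough to $s_i$ maps $U_i$ into $U_{i+1}$.

The iteration starts from $y_0\in Y(a)\subset U_1$. For a fine enough partition, the multipliers therefore remain in $U_i$ until $L$ steps after time $s_i$, and by then they lie in $U_{i+1}$. The condition $|x_k-x(t_{k+1})|\le\delta/2$ holds inductively, because $|x_k-x(t_k)|\le\delta/4$ and $x(\cdot)$ is uniformly continuous.

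Thus every $(y_k,t_{k+1})$ is within $\varepsilon$ of $G$ in each block. Since $\varepsilon$ is arbitrary and $X$ is uniformly continuous near $G$, the conclusion follows. □

Paths of the kind in Theorem 5 are always available locally. By Theorem 2 and [2, Theorem 1.1], for generic $(\lambda,v,u)$ one passes through every local minimizer that satisfies (5.2).

**Concluding remark.** The gap found in [19, Question 2] between the ordinary second-order sufficient condition and strong variational sufficiency is real. Theorem 2 shows that, for tame problems and all but finitely many $\lambda$, it opens only in codimension at least two, and Theorem 1 bounds the number of directions affected in each codimension. The arguments are qualitative. They give no estimate for the required penalty level or for the size of the region of convexity, and no rate in Theorem 5. Such estimates, in terms of the complexity of the tame data, remain to be found.
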